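# Contracted Cones for Linear Recurrences with Repeated Dominant Eigenvalues: the Critical Speed

Claude

*Autonomous unpublished manuscript*

## Abstract

The positivity of a solution of a linear recurrence can be proved with positive cones $K_n$, each contracted by the companion matrix $A(n)$ and mapped by it into the next. This requires $A(n)$ to have a simple positive eigenvalue that exceeds the others in modulus, by a relative gap $\gamma_n$. For convergent $A(n)$ with simple dominant limit eigenvalues, Ibrahim obtained such cones when the eigenvalues move at speed $o(\gamma_n)$ and distinct eigenvalues have distinct limits.

We find the admissible speed when a dominant eigenvalue of the limit is repeated. Let $a$ be the multiplicity of the positive dominant eigenvalue, let $b$ be the largest multiplicity of another dominant eigenvalue, and put
$$\nu=\max\bigl(2,\ b,\ \lfloor (a-1)/2\rfloor\bigr).$$
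A speed $c\gamma_n^\nu$, with $c$ depending on the limit, guarantees that the cones exist. Among recurrences with real coefficients, this exponent is optimal for every such limit: at speed $\gamma_n^\nu\log(1/\gamma_n)$, all solutions outside a hyperplane may change sign infinitely often.

If the cones need not be positive, the threshold in order $d$ is $\gamma_n^2/d$, up to absolute constants (sharpness is shown for even $d$).

For polynomial coefficients, we decide positivity outside a hyperplane of initial conditions under the same speed condition. We also give recurrences of this kind on which no choice of positive contracted cones can work.

## 1 Introduction

Consider real sequences $(u_n)_n$ satisfying
$$u_{n+d}=c_{d-1}(n)u_{n+d-1}+\dots+c_0(n)u_n,\qquad d\ge2, \tag{1}$$
with real coefficients. The recurrence is *P-finite* when the $c_i$ lie in $\mathbb Q(n)$, and of *Poincaré type* when they converge. Its *eigenvalues at time $n$* are the roots of
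$$P_n=X^d-c_{d-1}(n)X^{d-1}-\dots-c_0(n).$$
The roots of maximal modulus of a polynomial are called *dominant*. The positivity problem asks whether $u_n\ge0$ for all $n$.

Ibrahim [8] attacks this problem with a sequence of cones attached to the polynomials $P_n$. The main condition in that work compares the speed $\delta_n$ of the eigenvalues with the gap $\gamma_n$ between the two largest moduli. When the dominant roots of $P_\infty=\lim P_n$ are simple and distinct eigenvalues have distinct limits, $\delta_n=o(\gamma_n)$ suffices [8, Thm. 3]. Double roots are treated there through examples. We ask: *how fast may the eigenvalues move when dominant roots are repeated?*

For instance, take
$$P_n=\Bigl((X-1)^a-\frac gn\Bigr)(X+1)^b,\qquad a,b\ge1,\quad g>0,\quad n\geq1. \tag{2}$$
Here $\delta_n\asymp\gamma_n^{a+1}$, whatever the value of $b$. We show that, for large $g$, the cones required in [8] exist if and only if $b\le 2a$.

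**Decidability:** For P-finite recurrences of Poincaré type whose limit has a unique simple dominant root, positivity is decidable outside a hyperplane of initial conditions [9, 10]. Several simple dominant roots are allowed in [8, Prop. 4], under a hypothesis on the limiting direction of the solution. Repeated roots are covered in order 2 by Hagihara and Kawamura [7], and for a subclass in order 3 by Hagihara [6]. Li [13] gives a sufficient condition in any order for a unique dominant root, assuming that $u_{n+1}/u_n$ converges to it.

**Previous works:** Automatic positivity proofs by induction go back to Gerhold and Kauers [5], with a termination analysis by Kauers and Pillwein [11]. Ibrahim and Salvy [10] based them on Vandergraft's contracted cones [16].

For general coefficients, the Poincaré–Perron theorem gives the limit of $u_{n+1}/u_n$ when the roots of $P_\infty$ have distinct moduli. Extensions to equal moduli and repeated roots, such as [12], impose summability or regularity conditions on the coefficients. Comparing a slowly varying system with its frozen versions is also classical [3, 4]. Those results bound $\|A(n+1)-A(n)\|$, and their conclusions concern growth rather than signs. We know of no earlier determination of the critical speed in terms of the multiplicities.

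**Contribution:** We assume throughout that $P_n$ has a simple positive root exceeding the others in modulus.

Our main result, Theorem 2, identifies the critical exponent $\nu$ for each limit $P_\infty$ with a repeated dominant root. Under the condition $\delta_n=o(\gamma_n^\nu)$, it also gives the limit of $u_{n+1}/u_n$ for all solutions outside a hyperplane. It follows from Theorem 1, a criterion with absolute constants that needs no convergence of the coefficients.

Two mechanisms determine $\nu$. The square of the gap is what keeps one direction dominant. The other two terms come from resonance: a small oscillation of the largest eigenvalue is amplified by a cluster of other eigenvalues until it changes the sign of the solution.

The recurrences proving optimality in Theorem 2 have real coefficients and are not claimed to be P-finite. Within the P-finite class, the family (2) shows that no exponent independent of the multiplicities suffices.

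Section 2 fixes the notation, and Section 3 explains the obstruction on (2). The cones are built in Section 4. Theorems 1 and 2 are proved in Sections 5 and 6, and Section 7 applies them to P-finite recurrences.

## 2 Cones and eigenvalues of a recurrence

### 2.1 Vector form

With $U_n=(u_n,\dots,u_{n+d-1})^{\mathsf T}$, equation (1) reads $U_{n+1}=A(n)U_n$, where $A(n)$ is the companion matrix of $P_n$. We write $S$ for the shift on sequences and $V(\lambda)=(1,\lambda,\dots,\lambda^{d-1})^{\mathsf T}$.

A real polynomial $p=\sum_{k<d}p_kX^k$ acts on $U=(x_0,\dots,x_{d-1})^{\mathsf T}$ by $\langle p,U\rangle=\sum p_kx_k$. If $A$ is the companion matrix of $P$, then
$$\langle p,AU\rangle=\langle Tp,U\rangle,\qquad\text{where } Tp=Xp\bmod P. \tag{3}$$

### 2.2 Gap and speed

**Definition 1.** A monic real polynomial $P$ satisfies the *contraction condition* if $P=(X-\lambda)Q$, where $\lambda$ is larger than the maximal modulus $\rho$ of the roots of $Q$. Its *gap* is $\gamma=1-\rho/\lambda\in(0,1]$.

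In that case $Q(\lambda)>0$, and for every $U$,
$$\lambda^{-i}A^iU\longrightarrow\frac{\langle Q,U\rangle}{Q(\lambda)}V(\lambda),\qquad i\to\infty. \tag{4}$$

**Definition 2.** Let $P_n$ and $P_{n+1}$ satisfy the contraction condition. The *dominant speed* is $\delta_n^*=|\lambda_{n+1}-\lambda_n|/\lambda_n$. The *speed* $\delta_n$ is the least $\delta\ge\delta_n^*$ such that the roots of $Q_n$ and $Q_{n+1}$, counted with multiplicity, can be paired at distances at most $\delta\lambda_n$.

These are relative versions of the quantities in [8]. They are unchanged when all roots are multiplied by the same positive number.

### 2.3 Sequences of contracted cones

A convex cone is *proper* if it is closed, has nonempty interior and contains no line.

**Definition 3.** A *sequence of contracted cones* is a family $(K_n)_{n\ge N}$ of proper cones such that
$$A(n)(K_n\setminus\{0\})\subset K_n^\circ,\qquad A(n)K_n\subset K_{n+1}.$$
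It is *positive* if every $K_n$ lies in $\mathbb R_{\ge0}^d$.

A positive sequence is what Steps 1 and 2 of [8, Algorithm 1] require. Once $U_n\in K_n$, all later terms are nonnegative. By Vandergraft's theorem [16, Thm. 4.4], the first inclusion can hold only if $P_n$ satisfies the contraction condition.

Since $K_n$ is proper and invariant under $A(n)$, (4) provides a sign $s_n=\pm1$ with
$$s_nV(\lambda_n)\in K_n,\qquad s_n\langle Q_n,U\rangle\ge0\quad\text{for } U\in K_n. \tag{5}$$
For a positive cone, $s_n=1$.

## 3 An obstruction

The two inclusions of Definition 3 give $A(n)^2K_n\subset K_{n+1}$. The cones therefore also prove positivity for the slower recurrence in which each matrix is used twice. That recurrence carries a small perturbation of period 2, which a repeated root at $-1$ can amplify.

**Proposition 1.** *If $b>2a$, the recurrence (2) has no positive sequence of contracted cones, for any $g>0$.*

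*Proof.* Suppose that $(K_n)_{n\ge N}$ is one, with $N\ge1$. Let $(w_t)_{t\ge2N}$ start from the vector $V(\lambda_N)$, where $\lambda_N=1+(g/N)^{1/a}$, and use the matrix $A(\lfloor t/2\rfloor)$ at time $t$. By (5) and Definition 3, $w_t\ge0$ for all $t$.

Put $y=(S+1)^bw$ and $z=(S-1)^ay$. Then $\lfloor t/2\rfloor z_t=gy_t$, that is,
$$(2t-1+(-1)^t)z_t=4gy_t. \tag{6}$$
The differences $(S-1)^jy$ with $j<a$ are positive at $t=2N$, and by induction they remain so. Hence $y$ increases, and $z_t\ge C/t$ for some $C>0$.

Let $W,Y,Z$ be the generating series of $w,y,z$. They converge for $|x|<1$, because the matrices tend to one of spectral radius 1. Up to Laurent polynomials,
$$Y=(1/x+1)^bW,\qquad Z=(1/x-1)^aY. \tag{7}$$
Let $\vartheta=x\,d/dx$, and let $x=1-s$ with $s\to0^+$. Then $Z(x)\to\infty$, so (7) gives $Y(x)=O(s^{-a}Z(x))$. Moreover $\vartheta Z(x)\le3gY(x)$. Differentiating (7) then gives
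$$\vartheta Y(x)=O(s^{-a}Y(x))=O(s^{-2a}Z(x)).$$
Since $0\le w_t\le y_t$, we have $|W(-x)|\le Y(x)$ and $|(\vartheta W)(-x)|\le\vartheta Y(x)$. Summing (6) against $(-x)^t$ and using (7) at $-x$,
$$\begin{aligned}Z(x)&=4gY(-x)+Z(-x)-2(\vartheta Z)(-x)\\&=O\bigl(1+s^{b-1}Y(x)+s^b\vartheta Y(x)\bigr)\\&=O(1)+O(s^{b-1-a}+s^{b-2a})\,Z(x).\end{aligned}$$
Both exponents are positive. This contradicts $Z(x)\to\infty$. ∎

The obstruction can occur when the solutions themselves behave well. For $a=1$, $b=3$ and an integer $g\ge3$, every solution of (2) is a multiple of a fixed polynomial of degree $g$, plus $(-1)^n$ times a polynomial of degree at most 2. Outside a hyperplane, its sign is ultimately constant.

## 4 Construction of the cones

An eigenbasis degenerates when roots merge, so we work with rational functions on a circle inside the gap. Ellipsoidal invariant cones [15] and the representation of a companion matrix as a backward shift [14] are classical. The particular feature of our cone is that it measures a Taylor remainder of order two at the dominant root.

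### 4.1 Norms on a circle

Let $\|f\|_r$ be the quadratic mean of $f$ on $|z|=r$. Let $\mathcal H_r$ be the space of rational functions with no pole in $|z|\ge r$ or at infinity. For $f=\sum_{k\ge0}f_kz^{-k}\in\mathcal H_r$, we have $\|f\|_r^2=\sum|f_k|^2r^{-2k}$. For $\lambda>r$, put
$$D_\lambda f=\frac{f(z)-f(\lambda)}{z-\lambda}.$$
This function is in $\mathcal H_r$ and vanishes at infinity. Being divided differences, these operators commute and satisfy $D_\lambda-D_{\lambda'}=(\lambda-\lambda')D_\lambda D_{\lambda'}$.

**Lemma 1.** *Let $f\in\mathcal H_r$ and $\lambda>r$.*

1. *For $k\ge1$, $\ \|D_\lambda^kf\|_r\le\|f/(z-\lambda)^k\|_r\le(\lambda-r)^{-k}\|f\|_r$.*
2. *If $f(\infty)=0$, then $|f(\lambda)|\le r(\lambda^2-r^2)^{-1/2}\|f\|_r$.*
3. *If $f$ has at most $m$ poles, with multiplicity, all in $|z|\le\rho$, and if $r,r'>\rho$, then*
$$\|f\|_r\le\Bigl(1+\frac{2|r'-r|}{r-\rho}\Bigr)^m\|f\|_{r'}.$$

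*Proof.* 1. The difference $f/(z-\lambda)^k-D_\lambda^kf$ is a polynomial in $1/(z-\lambda)$. Its expansion on the circle has only nonnegative powers of $z$, so it is orthogonal to $D_\lambda^kf$. The second inequality is pointwise.

2\. Apply the Cauchy–Schwarz inequality to $\sum_{k\ge1}f_k\lambda^{-k}$.

3\. This is clear if $r\ge r'$. For $r<r'$ we use the Bernstein–Walsh argument. Let $\mathcal B$ be the product of the factors $r'(z-\mu)/(r'^2-\bar\mu z)$ over the poles $\mu$. Then $f\mathcal B$ is holomorphic on $|z|\le r'$, and $|\mathcal B|=1$ on the boundary. Hence $\|f\mathcal B\|_r\le\|f\|_{r'}$. On $|z|=r$, the inverse of each factor has modulus at most
$$\frac{r'^2-\rho r}{r'(r-\rho)}=1+\frac{(r'-r)(r'+\rho)}{r'(r-\rho)}\le1+\frac{2(r'-r)}{r-\rho}.\qquad∎$$

### 4.2 The cone of a polynomial

Let $P=(X-\lambda)Q$ satisfy the contraction condition, and put $r=(\lambda+\rho)/2$. For a real polynomial $p$ of degree less than $d$, write
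$$\frac{p(z)}{Q(z)}=\alpha_p+\beta_p(z-\lambda)+(z-\lambda)^2\chi_p(z),\qquad\chi_p=D_\lambda^2(p/Q). \tag{8}$$
Then $Q\chi_p$ is a polynomial of degree at most $d-2$. Since $p/Q$ is bounded at infinity, $\chi_p=-\beta_p/z+O(z^{-2})$. Thus $(\alpha_p,\chi_p)$ is a system of linear coordinates for $p$. For $\eta>0$, define
$$\begin{aligned}C(P,\eta)&=\{p:\ \eta\lambda^2\gamma^{-1/2}\|\chi_p\|_r\le\alpha_p\},\\K(P,\eta)&=\{U:\ \langle p,U\rangle\ge0\text{ for all }p\in C(P,\eta)\}.\end{aligned}$$
The first is a Lorentz cone and the second is its dual, so both are proper. Decreasing $\eta$ makes $K(P,\eta)$ thinner. How thin it must be is measured by the *resonance factor*
$$R=\gamma^{-1/2}\|F\|_r,\qquad F(z)=\frac{\lambda^2Q(\lambda)}{(z-\lambda)^2Q(z)}. \tag{9}$$
Rescaling the variable preserves $R$ and the definition of $C(P,\eta)$, and multiplies $T$ by a positive constant. We may therefore take $\lambda=1$ in proofs. Then $r=1-\gamma/2\ge1/2$ and $1-r=r-\rho=\gamma/2$. Every root $\mu$ of $P$ satisfies
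$$\|(z-\mu)^{-1}\|_r^2=\bigl|r^2-|\mu|^2\bigr|^{-1}\le4/\gamma. \tag{10}$$

**Proposition 2.**

1. *The companion matrix of $P$ contracts $K(P,\eta)$, for every $\eta>0$.*
2. *If $0<\kappa\le1/2$, every nonzero $(x_0,\dots,x_{d-1})^{\mathsf T}\in K(P,\kappa/R)$ has strictly positive entries, and $|x_1/(\lambda x_0)-1|\le4\kappa$.*
3. *$R\ge1/(2\gamma^2)$.*

*Proof.* Take $\lambda=1$.

1\. The function $Tp/Q$ differs from $zp/Q$ by a multiple of $z-1$. By (8), $\alpha_{Tp}=\alpha_p$ and $\chi_{Tp}=z\chi_p+\beta_p$. The constant term of $z\chi_p$ is $-\beta_p$, so
$$\alpha_{Tp}=\alpha_p,\qquad\|\chi_{Tp}\|_r^2+\beta_p^2=r^2\|\chi_p\|_r^2. \tag{11}$$
As $r<1$, the map $T$ contracts $C(P,\eta)$. The claim follows from (3) by duality.

2\. Lemma 1(1) gives $\gamma^{-1/2}\|\chi_1\|_r\le R/Q(1)=R\alpha_1$. Hence the polynomial $1$ is interior to $C(P,\kappa/R)$, and so is $X^k=T^k1$ for $k<d$. This proves that the entries are positive. By (11), $\alpha_{X-1}=0$ and $\|\chi_{X-1}\|_r\le2\|\chi_1\|_r$. Since $\kappa+1/2\le1$, both polynomials $1\pm(X-1)/(4\kappa)$ lie in $C(P,\kappa/R)$, which gives the last inequality.

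3\. On the circle, $|z-1|=|z-r^2|/r$. So $\|F\|_r=r^2\|f\|_r$, where $f=Q(1)/((z-r^2)^2Q(z))\in\mathcal H_r$. Lemma 1(2), with $f(1)=(1-r^2)^{-2}$, gives $\|F\|_r\ge r(1-r^2)^{-3/2}\ge\gamma^{-3/2}/2$. ∎

### 4.3 Inclusion of successive cones

**Proposition 3.** *There is an absolute constant $c_0>0$ with the following property. Let $P$ and $\tilde P$, of degree $d$, satisfy the contraction condition. Let $\gamma$ be the gap of $P$, and let $\delta,\delta^*$ be the speeds from $P$ to $\tilde P$. Suppose that $\eta,\tilde\eta>0$ and*
$$d\delta\le c_0\gamma^2,\qquad\delta^*\le c_0\eta,\qquad\eta\le\gamma^2,\qquad\eta\le(1+\gamma/4)\tilde\eta.$$
*Then $T:p\mapsto Xp\bmod P$ sends $C(\tilde P,\tilde\eta)\setminus\{0\}$ into $C\bigl(P,\eta/(1-\gamma/8)\bigr)\setminus\{0\}$.*

*Proof.* We write $c=c_0$ and take it small. All implied constants are absolute. Tildes denote quantities attached to $\tilde P$.

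Rescale both polynomials so that $\lambda=1$, and put $\theta=\eta\gamma^{-1/2}\le\gamma^{3/2}$. The numbers $\tilde\lambda,\tilde\rho,\tilde r$ are within $\delta$ of $1,\rho,r$. Hence $\tilde\gamma=\gamma(1+O(c\gamma))$, and both $r-\tilde\rho$ and $\tilde\lambda-r$ are at least $\gamma/4$.

Take $p\in C(\tilde P,\tilde\eta)$, normalized by $\tilde\alpha_p=1$. We pass from the coordinates of $\tilde P$ to those of $P$ in three steps, and then apply $T$.

*1. Change of circle.* By Lemma 1(3), replacing $\tilde r$ by $r$ costs a factor at most $(1+8\delta/\gamma)^{d}=1+O(c\gamma)$. Thus
$$\theta\|\tilde\chi_p\|_r\le1+\gamma/4+O(c\gamma).$$

*2. Change of dominant root.* Put $h=1-\tilde\lambda$, so that $|h|\le c\eta\le c\gamma^2$. Expand at 1:
$$p/\tilde Q=\alpha_0+\beta_0(z-1)+(z-1)^2\chi_0. \tag{12}$$
Since $D_1=(1+hD_1)D_{\tilde\lambda}$, we have $\chi_0=(1+hD_1)^2\tilde\chi_p$. By Lemma 1(1), $D_1$ has norm at most $2/\gamma$. Therefore
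$$\theta\|\chi_0\|_r\le1+\gamma/4+O(c\gamma). \tag{13}$$
Lemma 1(2) gives $\chi_0(\tilde\lambda)=O(\gamma^{-1/2}/\theta)=O(1/\eta)$. Evaluating (12) at $\tilde\lambda$ then yields
$$\alpha_0=1+h\beta_0+O(c\gamma),\qquad|h\beta_0|\le c\gamma^{1/2}\theta|\beta_0|. \tag{14}$$
As $|\beta_0|\le r\|\chi_0\|_r$, we have in particular $\alpha_0=O(1)$.

*3. Change of the other roots.* Let $B=\tilde Q/Q$. Pairing the roots $\mu_j$ of $Q$ with those of $\tilde Q$ gives, for $|z|\ge r$,
$$|B(z)-1|\le\prod_j\Bigl(1+\frac\delta{|z-\mu_j|}\Bigr)-1\le2\delta\sum_j\frac1{|z-\mu_j|}=O(c\gamma).$$
By (10), the same inequality gives $\|B-1\|_r=O(c\gamma^{3/2})$. Lemma 1 then yields
$$\|D_1B\|_r=O(c\gamma^{1/2}),\qquad\|D_1^2B\|_r=O(c\gamma^{-1/2}),\qquad B'(1)=(D_1B)(1)=O(c).$$
Multiplying (12) by $B$, we obtain
$$\alpha_p=B(1)\alpha_0,\qquad\beta_p=B(1)\beta_0+B'(1)\alpha_0,\qquad\chi_p=B\chi_0+\beta_0D_1B+\alpha_0D_1^2B.$$
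The middle identity gives $|\beta_0|\le2|\beta_p|+O(c)$. Put $y=\theta|\beta_p|$. We now use (13), (14), $\theta\le\gamma^{3/2}$ and $r(1+\gamma/4)\le1-\gamma/4$. They provide a positive $\epsilon=O(c)$ such that, with $\tau=\epsilon\gamma^{1/2}$,
$$\alpha_p\ge\ell:=1-\epsilon\gamma-\tau y,\qquad r\theta\|\chi_p\|_r\le1-\gamma/4+\epsilon\gamma+\tau y. \tag{15}$$
Choose $c$ so that $\epsilon\le1/20$.

*4. Action of $T$.* The errors $\tau y$ are absorbed by the term $\beta_p^2$ in (11). Put $x=\theta\|\chi_{Tp}\|_r$. By Cauchy–Schwarz and (11),
$$\sqrt{1-4\tau^2}\,x+2\tau y\le\sqrt{x^2+y^2}=r\theta\|\chi_p\|_r.$$
With (15), this gives
$$(1-\gamma/100)\,x\le\ell-(1/4-2\epsilon)\gamma\le\ell-3\gamma/20.$$
Hence $0<\ell\le1$, and the right-hand side is at most $(1-3\gamma/20)\ell$. It follows that $\alpha_{Tp}=\alpha_p\geq\ell>0$ and $x\le(1-\gamma/8)\alpha_{Tp}$. ∎

## 5 Slowly moving eigenvalues

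The coefficients need not converge in this section. We write $R_n$ for the resonance factor of $P_n$.

**Theorem 1.** *There is an absolute constant $c_1>0$ with the following property. Suppose that, for all $n\ge N$, $P_n$ satisfies the contraction condition and*
$$\delta_n\le c_1\gamma_n^2/d.$$

1. *The cones $K(P_n,\gamma_n^2)$, $n\ge N$, form a sequence of contracted cones.*
2. *Let $0<\kappa\le1/2$. If also $\delta_n^*R_n\le c_1\kappa$ for $n\ge N$, the cones $K_n=K(P_n,\kappa/R_n)$ form a positive sequence of contracted cones.*
3. *Under the hypotheses of (2), there is a hyperplane $H$ such that, whenever $U_N\notin H$, one of the sequences $U_n$ and $-U_n$ lies in $K_n^\circ$ for all large $n$. If moreover $\delta_n^*R_n\to0$, these solutions satisfy $u_{n+1}/u_n\sim\lambda_n$.*

*Proof.* We check the hypotheses of Proposition 3 for $\eta_n=\gamma_n^2$ and for $\eta_n=\kappa/R_n$. The first three hold if $c_1\le c_0$, by Proposition 2(3).

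For the fourth, $\gamma_{n+1}/\gamma_n=1+O(\delta_n/\gamma_n)$. To compare $R_n$ and $R_{n+1}$, evaluate (9) at points of the two circles with the same argument. Each of the $2d$ linear factors $\lambda-\mu$, $z-\mu$, $z-\lambda$ has modulus at least $\gamma_n\lambda_n/2$, and changes by at most $2\delta_n\lambda_n$. So $R_{n+1}/R_n=1+O(d\delta_n/\gamma_n)$. In both cases $\eta_n\le(1+\gamma_n/4)\eta_{n+1}$ if $c_1$ is small.

With $C_n=C(P_n,\eta_n)$, we obtain $T_nC_{n+1}\subset C_n$. Statements (1) and (2) follow from the duality relation (3) and Proposition 2.

For the last statement we use Birkhoff's theorem [2]: a linear map between cones whose image has diameter at most $\Delta$ in Hilbert's projective metric contracts that metric by the factor $\tanh(\Delta/4)$. Put $\sigma_n=1-\gamma_n/8$. By Proposition 3, $T_n(C_{n+1}\setminus\{0\})$ has diameter in $C_n$ at most
$$\Delta_n=2\log\frac{1+\sigma_n}{1-\sigma_n},\qquad\text{and}\qquad\tanh(\Delta_n/4)=\sigma_n.$$
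For small $c_1$ we have $\gamma_{n+1}\ge\gamma_n(1-\gamma_n/2)$, hence $1/\gamma_n\le n+O(1)$. The nested sets $\Gamma_n=T_N\cdots T_{n-1}(C_n\setminus\{0\})$ therefore have diameters at most
$$\Delta_{n-1}\prod_{j=N}^{n-2}\sigma_j=O(n^{-1/8}\log n).$$
Their compact sections $\{\alpha_p=1\}$ shrink to a single point $p^*$. Let $H$ be the kernel of $\langle p^*,\cdot\rangle$. If $\langle p^*,U_N\rangle>0$, then $\langle\cdot,U_N\rangle$ is strictly positive on $\Gamma_n$ for large $n$. By duality, $U_n\in K_n^\circ$. The opposite sign gives $-U_n\in K_n^\circ$.

Finally, assume $\delta_n^*R_n\to0$ and take $0<\kappa'<\kappa$. The above applies to $\kappa'$ from some index $N'$, which we choose with $\pm U_{N'}\in K_{N'}^\circ$. Since $C_n\subset C(P_n,\kappa'/R_n)$, the two limit points $p^*$ at index $N'$ coincide. This point belongs to $C_{N'}$, so it does not annihilate $U_{N'}$. Thus $\pm U_n\in K(P_n,\kappa'/R_n)$ for large $n$. Proposition 2(2) gives $|u_{n+1}/(\lambda_nu_n)-1|\le4\kappa'$, and $\kappa'$ is arbitrary. ∎

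The dependence on both $\gamma_n$ and $d$ in the first statement is optimal.

**Proposition 4.** *Let $d$ be even, $0<\gamma\le10^{-5}$, $t=10^4\gamma^2/d$ and $q=e^t$. The recurrence*
$$P_n=(X-q^n)\bigl(X-(1-\gamma)q^n\bigr)^{d-1}$$
*has gap $\gamma$ and speed $q-1\le2\cdot10^4\gamma^2/d$. It has no sequence of contracted cones, positive or not.*

*Proof.* Write $\rho=1-\gamma$ and $P_0=\sum\pi_kX^k$. The substitution $u_n=q^{n(n-1)/2}v_n$ gives a recurrence with constant coefficients and characteristic polynomial
$$\Pi(x)=\sum_k\pi_kq^{k(k-1)/2}x^k=\mathbb E\,P_0\bigl(xe^{\sqrt t\,\xi-t/2}\bigr),$$
where $\xi$ is a standard Gaussian variable.

Fix $x>0$ and let $Y=xe^{\sqrt t\,\xi-t/2}-\rho$. By Hölder's inequality,
$$\Pi(x)=\mathbb E(Y^d-\gamma Y^{d-1})\ge\|Y\|_{L^d}^{d-1}\bigl(\|Y\|_{L^d}-\gamma\bigr).$$
We can write $Y=\rho(e^w-1)$, where $w$ is Gaussian of variance $t$. Whatever its mean, $|w|\ge\sqrt{dt}=100\gamma$ with probability at least $\mathbb P(\xi\ge\sqrt d)\ge e^{-3d}$. Hence $\|Y\|_{L^d}\ge50e^{-3}\rho\gamma>\gamma$, and $\Pi$ has no positive root. Also $\Pi(0)\ne0$. By Pringsheim's theorem, no nonzero solution of $\Pi(S)v=0$ is ultimately nonnegative.

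Suppose that the cones exist. In (5), $s_nV(\lambda_n)$ also lies in $K_{n+1}$, and $Q_{n+1}(\lambda_n)>0$ because $\rho q<1$. So $s_n$ is constant, and we may take it to be 1. Choose $U_N\in K_N$ with $\langle Q_N,U_N\rangle>0$. Then $\langle Q_n,U_n\rangle\ge0$ for all $n\ge N$. After division by $q^{n(n-1)/2+n(d-1)}$, this sequence is a constant linear combination of shifts of $v$. It is thus a nonzero nonnegative solution of $\Pi(S)v=0$, a contradiction. ∎

## 6 Repeated dominant eigenvalues

Let $P_\infty$ be a monic real polynomial with a positive dominant root $\lambda_\infty$, of multiplicity $a$. Let $b$ be the largest multiplicity of its other dominant roots, with $b=0$ if there are none.

**Theorem 2.** *Assume $\max(a,b)\ge2$, and let $\nu=\max(2,b,\lfloor(a-1)/2\rfloor)$.*

1. *There is $c>0$, depending only on $P_\infty$, with the following property. Suppose that $P_n\to P_\infty$ and that, for large $n$, $P_n$ satisfies the contraction condition and $\delta_n\le c\gamma_n^\nu$. Then there is a positive sequence of contracted cones $(K_n)_{n\ge N}$. For $U_N$ outside a hyperplane, $U_n$ or $-U_n$ ultimately lies in $K_n^\circ$. If $\delta_n=o(\gamma_n^\nu)$, these solutions also satisfy $u_{n+1}/u_n\to\lambda_\infty$.*
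2. *There are real polynomials $P_n\to P_\infty$ satisfying the contraction condition, with $P_n(0)\ne0$ and $\delta_n\le\gamma_n^\nu\log(1/\gamma_n)$, such that every solution outside a hyperplane changes sign infinitely often. In particular, there is no positive sequence of contracted cones.*

### 6.1 Existence of the cones

For a polynomial $P$ satisfying the contraction condition, let $\Delta(z)$ be the distance from $z$ to its roots, divided by $\lambda$. On $|z|=r$ we have $\gamma/2\le\Delta\le2$. By (10), for $s\ge1$,
$$\|\Delta^{-s}\|_r^2\le(2/\gamma)^{2s-2}\cdot4d/\gamma.$$
Consequently,
$$|F|\le M\Delta^{-s}\text{ on }|z|=r\quad\Longrightarrow\quad R\le2^s\sqrt d\,M\gamma^{-s}. \tag{16}$$

*Proof of Theorem 2(1).* By Theorem 1 with $\kappa=1/2$, it suffices to prove $R_n=O(\gamma_n^{-\nu})$. By (16), this follows from $|F|=O(\Delta^{-\nu})$. The implied constants below depend only on $P_\infty$.

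Rescale each polynomial so that its positive dominant root is 1. Fix $0<\varepsilon<1/10$ such that the distinct roots of $P_\infty$ are at least $5\varepsilon$ apart, and the non-dominant ones have modulus at most $1-5\varepsilon$. For large $n$, the roots of $P_n$ form clusters within $\varepsilon$ of those of $P_\infty$, and $r\ge1-\varepsilon$. By symmetry, it is enough to consider $|z|=r$ with $\operatorname{Im}z\ge0$. We have
$$|F(z)|=\frac1{|z-1|^2}\prod_{Q(\mu)=0}\frac{|1-\mu|}{|z-\mu|}.$$

If $|z-1|>2\varepsilon$, the roots within $\varepsilon$ of $z$ belong to a single cluster, centred at a dominant root other than 1. There are at most $b$ of them, so $|F|=O(\Delta^{-b})$.

If $|z-1|\le2\varepsilon$, the roots outside the cluster at 1 contribute bounded factors. A root $\mu$ of $Q$ in that cluster with $\operatorname{Im}\mu\le0$ satisfies
$$|z-\mu|\ge|r-\mu|\ge|1-\mu|/2.$$
The first inequality compares arguments, and the second uses $1-r\le|r-\mu|$. Such a root contributes at most 2.

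There remain the $k$ roots of the cluster with $\operatorname{Im}\mu>0$. Since $Q$ is real and has $a-1$ roots in the cluster, $k\le\lfloor(a-1)/2\rfloor$. Each contributes at most $1+|z-1|/\Delta\le2|z-1|/\Delta$. Since $\Delta\le|z-1|\le1$,
$$|F|=O(|z-1|^{k-2}\Delta^{-k})=O(\Delta^{-\max(2,k)}).$$
In both cases $|F|=O(\Delta^{-\nu})$. ∎

**Remark 1.** The proof only uses $\delta_n\le c\gamma_n^2$ and $\delta_n^*\le c\gamma_n^\nu$. The stronger restriction thus bears on the largest eigenvalue alone.

### 6.2 Optimality of the exponent

We may assume $\lambda_\infty=1$. Call a finite sequence $P_0,\dots,P_L$ *admissible* if its members satisfy the contraction condition and have nonzero constant terms, and if $\delta_n\le\gamma_n^\nu\log(1/\gamma_n)$ for $n<L$. Repeating a member preserves admissibility.

**Lemma 2.** *Every neighbourhood of $P_\infty$ contains an admissible sequence for which $A(L)\cdots A(0)V(\lambda_0)$ has a negative entry.*

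*Proof. Case 1: $\nu=b$ or $\nu=\lfloor(a-1)/2\rfloor$.* If $\nu=b$, let $\zeta\ne1$ be a dominant root of multiplicity $b$. Otherwise let $\zeta$ be a nonreal point of the unit circle close to 1; note that $2\nu+1\le a$ in this case. Let $E_g$ be the minimal polynomial of $(1-g)\zeta$ over $\mathbb R$.

By perturbing the remaining factor of $P_\infty$, we find a monic real $G$, with all roots in $0<|z|<1$, such that $(X-1)E_0^\nu G$ is interior to the neighbourhood. Keep $\zeta$ and $G$ fixed, and let $g\to0^+$. Put
$$Q=E_g^\nu G,\qquad s=\frac{3|Q(\zeta)|}{Q(1)}=O(g^\nu),\qquad y_n=1+s\operatorname{Re}\zeta^n,$$
and take $P_n=(X-\lambda_n)Q$ with $\lambda_n=y_{n+1}/y_n$. Since $\nu\ge2$, we have $\gamma_n\sim g$ and $\delta_n=O(g^\nu)$, uniformly in $n$. For small $g$, all initial segments are admissible and lie in the neighbourhood.

The recurrence says that $(Q(S)u)_{n+1}=\lambda_n(Q(S)u)_n$. For $U_0=V(\lambda_0)$, this gives $Q(S)u=Cy$ with $C>0$. The roots of $Q$ lie in the open unit disc, so
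$$u_n=\frac C{Q(1)}\bigl(1+3\operatorname{Re}(\omega\zeta^n)\bigr)+o(1),\qquad\omega=\frac{|Q(\zeta)|}{Q(\zeta)}.$$
If $\zeta$ is not real, its powers visit every closed arc of length $2\pi/3$ infinitely often. If $\zeta=-1$, then $\omega=\pm1$. In both cases $\operatorname{Re}(\omega\zeta^n)\le-1/2$ infinitely often, so some $u_n$ is negative.

*Case 2: otherwise.* Then $\nu=2>b$, hence $a\ge2$. We use the classical Riccati substitution for second-order equations. Choose a monic real $G$ close to $P_\infty/(X-1)^2$, with all roots in $0<|z|<1$. For $n\le2/g$, put
$$P_n=(X-\lambda_n)(X-\mu_n)G,\qquad\mu_n=1+ng^2,\qquad\lambda_n=\mu_n+g.$$
For small $g$, this sequence is admissible and lies in the neighbourhood.

Let $U_0=V(\lambda_0)$, $w=G(S)u$ and $x_n=w_{n+1}/w_n$. Then $w_0>0$, $x_0=\lambda_0$ and
$$x_{n+1}=x_n-\frac{(x_n-\lambda_n)(x_n-\mu_n)}{x_n}.$$
As long as $x_n\ge\mu_n$, we have $w_{n+1}>0$ and $x_{n+1}\le x_n+g^2/4$. The difference $x_n-\mu_n$ thus starts at $g$ and drops by at least $3g^2/4$ at each step. So there is $t\le2/g$ with $w_t>0$ and $x_t<\mu_t$. This means that
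$$\langle Q_t,U_t\rangle=w_{t+1}-\mu_tw_t<0.$$
Stop at $P_t$ and repeat it. By (4), a negative entry appears. ∎

*Proof of Theorem 2(2).* Apply Lemma 2 in neighbourhoods shrinking to $P_\infty$, and call the resulting sequences *blocks*.

We first join the end $(X-\lambda)Q$ of each block to the start $(X-\lambda')Q'$ of the next. Raise $\lambda$ to a value slightly larger than $\lambda$, $\lambda'$ and the moduli of all roots of the polynomials on the segment $[Q,Q']$. Then move along that segment, and lower the root to $\lambda'$. These paths satisfy the contraction condition. By continuity of the roots, they can be chosen to tend uniformly to $P_\infty$. If the neighbourhoods are small enough, the gap stays in a compact subset of $(0,1)$ on each path. A fine subdivision is therefore admissible, after a slight perturbation making the constant terms nonzero.

Let $(\mathcal O_j)_j$ list the open balls of $\mathbb R^d$ with rational centre and radius, each infinitely often. We build the recurrence by induction on $j$. Suppose that it has been defined up to the first polynomial $(X-\lambda)Q$ of block $j$. All matrices so far are invertible, so some initial vector in $\mathcal O_j$ has an image $U$ with $\langle Q,U\rangle\ne0$.

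Repeat this first polynomial at least $j$ times. By (4), the direction of the image approaches that of $\pm V(\lambda)$. After enough repetitions, its entries all have one strict sign, and running through block $j$ produces an entry of the opposite sign. Append block $j$ and the path to the next block. Thus some solution starting in $\mathcal O_j$ has a negative term of index at least $j$.

For each $M$, the initial vectors with $u_n\ge0$ for all $n\ge M$ form a convex cone. It contains no ball, so it spans a proper subspace. These subspaces increase with $M$, and hence all lie in one hyperplane. Outside it, neither $u$ nor $-u$ is ultimately nonnegative. A positive sequence of contracted cones would give an open set of ultimately nonnegative solutions, so none exists. ∎

## 7 Examples

### 7.1 Deciding positivity

**Proposition 5.** *Let (1) be P-finite, with no pole of the $c_i$ and no zero of $c_0$ in $\mathbb N$. Suppose that, for large $n$, it satisfies the hypotheses of Theorem 2(1), or more generally those of Theorem 1(2) with $\kappa=1/2$. Then positivity is decidable for all $U_0\in\mathbb Q^d$ outside a hyperplane.*

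*Proof.* For a real rational function $f$ without poles on the circle, $\|f\|_r^2$ is the sum of the residues of $f(z)f(r^2/z)/z$ inside it. In bounded degree, this is an explicit semialgebraic function of $r$ and of the coefficients. Hence the cones $K_x=K(P_x,1/(2R_x))$ form a computable semialgebraic family, indexed by the real $x$ for which $P_x$ satisfies the contraction condition.

Quantifier elimination [1] computes the set of real $x$ with $A(x)K_x\subset K_{x+1}$. This set contains all large integers, so it contains a half-line $[N,\infty)$, which we can find. Compute terms until one is negative, or until $n\ge N$ and $U_n\in K_n$. Either event settles positivity. By Theorem 1(3), Proposition 2(2) and the invertibility of the $A(n)$, one of them occurs for $U_0$ outside a hyperplane. ∎

The procedure does not use the values of $c$ or $c_1$.

### 7.2 A dominant root of any multiplicity

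Consider a P-finite recurrence with $P_n=P_\infty+P^{(1)}/n+O(n^{-2})$. Assume that
$$a\ge2,\qquad a>b,\qquad P^{(1)}(\lambda_\infty)<0.$$
Write $P_\infty=(X-\lambda_\infty)^aG$. Then $G(\lambda_\infty)>0$, so $C=-P^{(1)}(\lambda_\infty)/G(\lambda_\infty)$ is positive. The roots tending to $\lambda_\infty$ are
$$\lambda_\infty+\omega(C/n)^{1/a}(1+o(1)),\qquad\omega^a=1.$$
The one with $\omega=1$ is simple, and it is real by conjugation. Roots tending to another dominant root are within $O(n^{-1/b})$ of it. So the contraction condition holds for large $n$, with $\gamma_n\asymp n^{-1/a}$.

All roots are bounded convergent Puiseux series in $1/n$, hence $\delta_n=o(1/n)$. As $\nu\le a$, we get $\delta_n=o(\gamma_n^\nu)$. Theorem 2(1) thus applies, in every order and for every multiplicity $a$. So does Proposition 5, under its conditions on zeros and poles.

### 7.3 The family of the introduction

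**Proposition 6.** *Given $a,b\ge1$, there is $g_0$ such that, for $g\ge g_0$, the recurrence (2) has a positive sequence of contracted cones if and only if $b\le2a$.*

*Proof.* Necessity is Proposition 1. Assume $b\le2a$ and put $\varepsilon_n=(g/n)^{1/a}$. The roots are $-1$ and the numbers $1+\omega\varepsilon_n$ with $\omega^a=1$. For large $n$, with constants depending only on $a$ and $b$,
$$\gamma_n\asymp\varepsilon_n,\qquad\delta_n\asymp\varepsilon_n/n=\varepsilon_n^{a+1}/g,\qquad Q_n(\lambda_n)\asymp\varepsilon_n^{a-1}.$$
The denominator of $F$ has $a+1\le2a$ roots near $1$ and $b\le2a$ roots near $-1$. So $|F|=O(\varepsilon_n^{a-1}\Delta^{-2a})$, and (16) gives $R_n=O(\varepsilon_n^{-a-1})$. Both $\delta_n/\gamma_n^2$ and $\delta_nR_n$ are $O(1/g)$, and Theorem 1 applies for large $g$. ∎

On this family, the criterion of Theorem 1 therefore finds the exact range of multiplicities. Taking $b=2a+1$ and $g$ rational shows that, even for P-finite recurrences, no condition $\delta_n=O(\gamma_n^k)$ with $k$ fixed guarantees positive contracted cones in all orders.

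## 8 Conclusion

When the limit has a repeated dominant root, the condition $\delta_n=o(\gamma_n)$ of [8] is replaced by $\delta_n\le c\gamma_n^\nu$, and no smaller exponent works for all real recurrences with that limit. The multiplicities enter unevenly. If the positive root is the only dominant one, the exponent remains 2 up to multiplicity 6, whereas a triple root elsewhere on the dominant circle already forces $\nu\ge3$.

We have not optimized the constants, which matter when $\delta_n\asymp\gamma_n^2$. The example with a double eigenvalue in [8, §3] lies at that scale, with $\delta_n/\gamma_n^2\to(2+\sqrt2)/8$, and we do not claim to cover it. There, the results of [6, 7] are finer in orders 2 and 3. The best constant in Theorem 1, and the best exponent for a given limit within the P-finite class, remain open.
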